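# The fourth-root threshold for agnostic condition search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Juba's agnostic condition search problem promises a disjunction that holds with probability at least $\mu$ and has conditional error at most $\epsilon$. It asks for a comparably likely disjunction with conditional error at most $A\epsilon$. This is essentially the Red-Blue Set Cover problem. With $n$ attributes, the best factor $A$ known in polynomial time is about $n^{1/3}$, while the known conditional lower bound is $n^{1/4}$. In the instances behind that lower bound, each useful literal has only a constant number of *exceptions*, that is, negative examples that satisfy it. We close the gap whenever the literals of the target have $n^{o(1)}$ exceptions each.

We prove three main theorems. For every constant $\gamma>0$:

1. A weighted coverage function on $N$ sets of size $N^{o(1)}$ is approximated within $O(N^{1/4+\gamma})$, on all subfamilies at once, by the cost of connecting leaves in one efficiently constructible tree of constant depth.
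2. Agnostic condition search has a polynomial-time $O(n^{1/4+\gamma})$-approximation when the target's literals have $n^{o(1)}$ exceptions. For a target of $n^\kappa\le\sqrt n$ literals the factor is $O(n^{\kappa(1-\kappa)+\gamma})$. On arbitrary data, the same factors hold if an $n^{-\Omega(\gamma^2)}$ fraction of each literal's errors is disregarded.
3. Under the Dense versus Random conjecture, these exponents are optimal for every $\kappa$.

The exact problem on arbitrary data remains open.

## 1 Introduction

How much accuracy must we give up in order to find an explanation efficiently? In the model of abductive reasoning proposed by Juba [9], we draw examples $(x,b)\in\{0,1\}^n\times\{0,1\}$ and look for a reasonably likely condition on $x$ under which $b$ is almost always true. Juba showed that finding conjunctive conditions is as hard as learning DNF, and that perfect disjunctive conditions are easy to find. He also considered imperfect ones.

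**Definition 1 (Agnostic condition search)** *We are given examples from a distribution $D$, and parameters $\mu,\epsilon,\nu,\delta\in(0,1)$. Some disjunction of literals $c^*$ has $\Pr[c^*]\ge\mu$ and $\Pr[b=0\mid c^*]\le\epsilon$. An algorithm achieves the* factor $A$ *if, with probability $1-\delta$, it returns a disjunction $c$ such that*

1. $\Pr[c]\ge(1-\nu)\mu$ *and*
2. $\Pr[b=0\mid c]\le A\epsilon$.

*An* exception *of a literal is a point $x$ that satisfies the literal and has $D(x,0)>0$.*

Juba obtained the factor $O(n/\mu)$ with $\Pr[c]=\Omega(\mu)$, and asked about the quality of approximation that is possible. Zhang, Mathew, and Juba [11] reached roughly $\sqrt n$ by adapting Peleg's algorithm [10] for *Red-Blue Set Cover* [3]. In that problem we choose sets (literals) that cover the blue elements (examples to be explained) and touch few red elements (exceptions). Chlamtáč, Makarychev, and Vakilian [6] improved the factor to $\tilde O(n^{1/3})$, including for partial covers. They also proved a lower bound of $n^{1/4-\gamma}$ under the Dense versus Random conjecture. The exponent $1/4$ was known to be achievable for Min $k$-Union, where all sets are equally useful and only their number matters, by work of Chlamtáč, Dinitz, and Makarychev [5]. Awasthi, Blum, and Sheffet [1] obtained $n^{1/3+\gamma}$ for the related task of agnostically learning disjunctions, with hypotheses that need not be disjunctions.

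The difficulty comes from *sharing*: many literals may be good together only because they fail on the same examples. It is already present when every literal has a constant number of exceptions, and to our knowledge no exponent below $1/3$ was known even then. We show that in this regime, and up to $n^{o(1)}$ exceptions per literal, the exponent is $1/4$. The positive examples and the probabilities of the exceptions are unrestricted.

Our approach is to remove the sharing before looking at what must be covered. From the negative examples alone we build a shallow tree whose nodes offer bundles of exceptions. For *every* set of literals, some subtree pays for their exceptions at a cost within about $n^{1/4}$ of the true cost. What remains is a group Steiner problem on a tree, which can be rounded by the method of Garg, Konjevod, and Ravi [7]. The same tree gives the optimal exponent for Red-Blue Set Cover with few red elements per set, and for minimum-cost abduction from short rules.

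On arbitrary data, the subtree pays for all but a polynomially small fraction of each literal's errors. For this relaxed guarantee the exponent $1/4$ is again optimal. We do not know how to pay for the remaining fraction, and so we do not settle Definition 1 for all distributions. Section 6 describes the obstacle.

## 2 Shared exceptions versus shallow trees

We begin by setting the positive examples aside. For a function $g$ on a finite set, $g(B)$ denotes $\sum_{i\in B}g(i)$. Logarithms are to base 2 unless indicated otherwise.

**Definition 2 (Exception systems and bundle trees)** *An* exception system *consists of a set $J$ of $N\ge2$* terms, *a finite set $X$ of* exceptions *with positive weights $w$, and for each $j\in J$ a set $R_j\subseteq X$ and a probability distribution $u_j$ on $R_j$. (If $R_j$ is empty then $u_j=0$.) The* cost *of $S\subseteq J$ is*
$$f(S)=w\Big(\bigcup_{j\in S}R_j\Big).$$
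*Given a tolerance $\beta\in(0,1]$, a set $B\subseteq X$* excuses *$j$ if $u_j(X\setminus B)<\beta$.*

*A* bundle tree *of depth $h$ is a rooted tree with all leaves at depth $h$, in which each non-root node carries a subset of $X$, called its* bundle. *A leaf excuses $j$ if the union of the bundles on its path does. Subtrees always contain the root, and the cost of a subtree is the sum of the weights of its bundles.*

In the main case, $|R_j|\le\Delta$, each $u_j$ is uniform, and $\beta=1/\Delta$. Then $B$ excuses $j$ exactly when $R_j\subseteq B$, so a subtree that excuses every term of $S$ costs at least $f(S)$. Our first theorem bounds the cost from above.

**Theorem 3** *Fix an integer $h\ge2$, and let $L=\lceil\log N\rceil+2$. Given an exception system, we can construct in polynomial time a bundle tree of depth $h$ with the following property. For every $\beta\in(0,1]$ and every nonempty $S\subseteq J$, there is a subtree of cost at most $A\cdot f(S)$ in which each term of $S$ is excused by some leaf, where*
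$$A=\left(\frac{64h^3L}{\beta}\right)^{h+1}N^{\kappa(1-\kappa)+4/h},\qquad \kappa=\min\left\{\frac12,\ \log_N|S|\right\}.\tag{1}$$

**The construction.** The *degree* of an exception $i$ in a set $C\subseteq J$ is $d_C(i)=\sum_{j\in C}u_j(i)$. Note that $d_C(X)\le|C|$. For nonempty $C'\subseteq C$ and $\rho,\sigma\in(0,1]$, define
$$
\begin{aligned}
H(C,C',\rho)&=\{i\in X: d_{C'}(i)\ge\rho\,d_C(i)\},\\
\mathrm{Ext}(C,C',\rho,\sigma)&=\{j\in C: u_j(H(C,C',\rho))\ge\sigma\}.
\end{aligned}
$$
Thus $H$ holds the exceptions that are concentrated on $C'$, and the *extension* $\mathrm{Ext}$ holds the terms of $C$ that use them. Since $d_C(H)\le d_{C'}(H)/\rho\le|C'|/\rho$, Markov's inequality gives
$$|\mathrm{Ext}(C,C',\rho,\sigma)|\le\frac{|C'|}{\rho\sigma}.\tag{2}$$

We generate *candidate* subsets of $C$ by repeated extension. The family $\mathcal K_0(C)$ consists of $C$ and its singletons. The family $\mathcal K_{e+1}(C)$ consists of $\mathcal K_e(C)$ together with all nonempty sets $\mathrm{Ext}(C_1,C_2,\rho,\sigma)$, where $C_2\subseteq C_1$ belong to $\mathcal K_e(C)$ and $\rho\in\{1,1/2,\ldots,2^{-\lceil\log N\rceil}\}$. At most $N$ nonempty sets arise as $\sigma$ varies, so for constant $e$ we can list $\mathcal K_e(C)$ in polynomial time. By induction on $e'$,
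$$C'\in\mathcal K_e(C)\quad\Longrightarrow\quad\mathcal K_{e'}(C')\subseteq\mathcal K_{e+e'}(C).\tag{3}$$

Put $e_{h-1}=1$, and $e_t=h^2e_{t+1}+1$ for $0\le t\le h-2$. Let $E=\sum_te_t$. Our bundles are the sets
$$B(C,\tau)=\{i\in X:d_C(i)\ge\tau\,w(i)\},\qquad C\in\mathcal K_E(J),\quad \tau>0.$$
Each $C$ yields at most $|X|+1$ distinct bundles, one of them empty, and
$$w(B(C,\tau))\le|C|/\tau.\tag{4}$$
In our tree, every node of depth less than $h$ has one child for each bundle. For fixed $h$ this tree has polynomial size.

The rest of this section shows that the tree works for a given $S$. The objects we now introduce depend on $S$ and appear only in the analysis.

**Stable pairs.** Let $\theta=N^{1/h^2}$. A pair $(C,U)$ with $\emptyset\ne U\subseteq C$ is *$(\alpha,e)$-stable* if
$$\frac{|U\cap C'|}{|U|}\le\theta\left(\frac{|C'|}{|C|}\right)^{\alpha}\qquad\text{for all }C'\in\mathcal K_e(C).$$
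We think of $U$ as a part of the unknown solution, hidden inside a known candidate $C$. Stability limits how well any further candidate can locate $U$.

**Lemma 4** *For every pair $(C,U)$, every $\alpha\in[0,1]$, and every $e$, there is a $C'\in\mathcal K_{h^2e}(C)$ such that $(C',U\cap C')$ is $(\alpha,e)$-stable and $|U\cap C'|/|U|\ge(|C'|/|C|)^\alpha$.*

**Proof:** Start with $C'=C$. While $(C',U\cap C')$ is not stable, replace $C'$ by a member of $\mathcal K_e(C')$ that witnesses this. Each replacement multiplies $|U\cap C'|/|C'|^\alpha$ by more than $\theta$. This quantity starts at $|U|/|C|^\alpha\ge|U|/N$ and never exceeds $|U|$, so there are fewer than $h^2$ replacements. The claim follows from (3) and the fact that the quantity has not decreased. ■

We now decompose $S$ into a *hierarchy* of pairs with levels $0,\ldots,h$. Write $\alpha_t=t/h$. Each pair at a level $t<h$ will be $(\alpha_t,e_t)$-stable. The root is $(J,S)$, which is stable because $\alpha_0=0$.

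To form the children of a pair $(C,U)$ at a level $t\le h-2$, begin with $V=U$. While $|V|\ge|U|/(4h)$, apply Lemma 4 to $(C,V)$ with parameters $\alpha_{t+1}$ and $e_{t+1}$, create the child $(C',V\cap C')$, and delete $V\cap C'$ from $V$. The terms left in $V$ at the end are *discarded*. At level $h-1$, the children of $(C,U)$ are the pairs $(\{j\},\{j\})$ for $j\in U$.

The sets $U$ on any one level are disjoint, so at most $|S|/4$ terms are discarded in all. If $(C',U')$ is a child of a pair $(C,U)$ at level $t$, then $C'\in\mathcal K_{e_t-1}(C)$. In particular, by (3), every candidate in the hierarchy belongs to $\mathcal K_E(J)$. Moreover,
$$\frac{1}{4h}\,s^{\alpha_t+1/h}\ \le\ \frac{|U'|}{|U|}\ \le\ \theta\,s^{\alpha_t},\qquad\text{where } s=\frac{|C'|}{|C|}.\tag{5}$$
The upper bound follows from the stability of the parent. The lower bound follows from Lemma 4, or from $1/|U|\ge1/|C|$ when $t=h-1$.

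The next lemma is the key step. It says that when we pass to a child, the unknown degree of a typical exception falls by no more than about the $\alpha_t$-th power of the factor by which its known degree falls. Otherwise, an extension of the child would violate the stability of the parent.

Let $\Lambda=64h^3L\theta/\beta$. With the notation of (5), an exception $i$ with $d_{U'}(i)>0$ is *scattered* at the child $(C',U')$ if
$$d_{U'}(i)<\frac{s^{1/h}}{\Lambda}\left(\frac{d_{C'}(i)}{d_C(i)}\right)^{\alpha_t}d_U(i).\tag{6}$$

**Lemma 5** *If $Z$ is the set of exceptions scattered at $(C',U')$, then $d_{U'}(Z)\le\frac{\beta}{8h}|U'|$.*

**Proof:** Write $\alpha=\alpha_t$, so that $\alpha\le1-1/h$. Let $\rho_i=d_{C'}(i)/d_C(i)$ for $i\in Z$. We first show that
$$\sum_{i\in Z}\rho_i^\alpha\,d_U(i)\le2hL\theta\,s^\alpha|U|.\tag{7}$$

Fix $\rho\in\{1,1/2,\ldots,2^{-\lceil\log N\rceil}\}$ and let $H=H(C,C',\rho)$. Since $C$ and $C'$ are in $\mathcal K_{e_t-1}(C)$, every nonempty $\mathrm{Ext}(C,C',\rho,\sigma)$ is in $\mathcal K_{e_t}(C)$. By stability and (2),
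$$
\begin{aligned}
d_U(H)=\sum_{j\in U}u_j(H)&=\int_0^1|U\cap\mathrm{Ext}(C,C',\rho,\sigma)|\,d\sigma\\
&\le\theta|U|\int_0^1\left(\frac{s}{\rho\sigma}\right)^\alpha d\sigma\ \le\ h\theta|U|\left(\frac s\rho\right)^\alpha.
\end{aligned}
$$
The exceptions with $\rho\le\rho_i<2\rho$ lie in $H$, so they contribute at most $(2\rho)^\alpha d_U(H)\le2h\theta s^\alpha|U|$ to (7). There are $L-1$ choices of $\rho$. Every remaining exception has $\rho_i<1/N\le s$, and together these contribute at most $s^\alpha|U|$. This proves (7).

Summing (6) over $Z$, and using (7) and then (5), we obtain
$$d_{U'}(Z)\le\frac{2hL\theta}{\Lambda}\,s^{\alpha+1/h}|U|\le\frac{8h^2L\theta}{\Lambda}|U'|=\frac{\beta}{8h}|U'|.\qquad■$$

We next multiply these inequalities along a path. This is where the exponent $1/4$ appears, as the maximum of $\alpha(1-\alpha)$. Let
$$A_0=\Lambda^h\theta^{2h}N^{1/h+\kappa(1-\kappa)}=\left(\frac{64h^3L}{\beta}\right)^hN^{\kappa(1-\kappa)+4/h}.$$

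**Lemma 6** *Let $(C_0,U_0),\ldots,(C_h,U_h)$ be the path of the hierarchy that ends at $(\{j\},\{j\})$. Suppose that $u_j(i)>0$ and that $i$ is not scattered anywhere on the path. Then for some $t\in\{1,\ldots,h\}$,*
$$d_{C_t}(i)\ \ge\ \frac{|C_t|}{|U_t|}\cdot\frac{d_S(i)}{A_0}.$$

**Proof:** For positive numbers $a_0,\ldots,a_h$, write $G(a)=\prod_{t=1}^ha_t^{1/h}$. Comparing exponents shows that
$$\prod_{t=0}^{h-1}\left(\frac{a_t}{a_{t+1}}\right)^{\alpha_t}=\frac{G(a)}{a_h}.\tag{8}$$
Set $x_t=d_{C_t}(i)$, $m_t=|C_t|/|U_t|$, and $s_t=|C_{t+1}|/|C_t|$. Then $s_t\le1$ and $\prod_ts_t=1/N$.

Inequality (6) fails at every step of the path. Multiplying the reversed inequalities and applying (8) gives
$$d_{U_h}(i)\ge\frac{N^{-1/h}}{\Lambda^h}\cdot\frac{x_h}{G(x)}\cdot d_S(i).$$
Since $d_{U_h}(i)=x_h=u_j(i)$, we have
$$G(x)\ge\frac{d_S(i)}{\Lambda^hN^{1/h}}.\tag{9}$$

On the other hand, the upper bound in (5) gives $m_t/m_{t+1}\le\theta s_t^{\alpha_t-1}$. Since $m_h=1$, (8) yields
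$$G(m)\le\theta^h\prod_{t=0}^{h-1}s_t^{-\alpha_t(1-\alpha_t)}.$$
Multiplying the upper bounds in (5) also gives $\prod_ts_t^{-\alpha_t}\le\theta^h|S|$. Because $(\alpha-\kappa)^2\ge0$, we have $\alpha(1-\alpha)\le\kappa^2+(1-2\kappa)\alpha$. Therefore
$$G(m)\le\theta^hN^{\kappa^2}\big(\theta^h|S|\big)^{1-2\kappa}\le\theta^{2h}N^{\kappa(1-\kappa)},\tag{10}$$
where the last step uses that either $|S|=N^\kappa$ or $\kappa=1/2$.

By (9) and (10), the geometric mean of $x_t/m_t$ over $t=1,\ldots,h$ is at least $d_S(i)/A_0$. At least one of these ratios is therefore this large. ■

**Proof of Theorem 3:** If $f(S)=0$, a path of empty bundles suffices, so assume $f(S)>0$. Call $i\in\bigcup_{j\in S}R_j$ *thin* if
$$d_S(i)<\frac{\beta|S|}{8f(S)}\,w(i).$$
The degrees $d_S(i)$ of the thin exceptions sum to at most $\beta|S|/8$.

For a term $j\in S$ that is not discarded, let $Y_j$ consist of the exceptions that are thin or are scattered somewhere on the path to $j$. By Lemma 5 and the disjointness of the sets $U$ on each level,
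$$\sum_ju_j(Y_j)\le\frac{\beta|S|}{8}+h\cdot\frac{\beta}{8h}|S|=\frac{\beta|S|}{4}.$$
So at most $|S|/4$ terms have $u_j(Y_j)\ge\beta$. Hence at least half of the terms of $S$ are *good*: they are not discarded, and they have $u_j(Y_j)<\beta$.

To each non-root pair $(C,U)$ of the hierarchy, assign the bundle $B(C,\tau)$ with
$$\tau=\frac{|C|}{|U|}\cdot\frac{\beta|S|}{8A_0f(S)}.$$
Our tree contains every sequence of $h$ bundles, so this assignment maps the hierarchy onto a subtree. By (4), the bundle assigned to $(C,U)$ has weight at most
$$\frac{8A_0}{\beta}\,f(S)\,\frac{|U|}{|S|}.$$
Summing over the $h$ levels, the subtree costs at most $8hA_0f(S)/\beta$.

Let $j$ be good, and let $i\notin Y_j$ have $u_j(i)>0$. Since $i$ is not thin, Lemma 6 places $i$ in one of the bundles on the path to $j$. So every good term is excused.

We repeat the argument on the terms of $S$ not yet excused. Passing to a subset increases neither $f(S)$ nor $\kappa(1-\kappa)$, and at most $L$ rounds are needed. The union of the subtrees costs at most $8hLA_0f(S)/\beta\le A\cdot f(S)$. ■

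**Comparison to log-density algorithms.** The curve $\kappa(1-\kappa)$ is the one suggested by the log-density framework of Bhaskara et al. [2], and attained for Min $k$-Union in [5]. Those algorithms also move back and forth between sets and their elements, and our extension operation is a relative of those steps. They produce one cheap collection of sets. For condition search, such a collection may be useless, since all of its literals may explain the same examples. Theorem 3 instead pays for the *given* set $S$, whatever that set explains. Decomposing an object into stable pieces of monotone slope is a familiar device, as in the Harder–Narasimhan filtration [8], but we use no results from that theory.

## 3 Finding a disjunctive condition

We now bring back the examples to be explained. Let $Q$ be a finite set of items, each *covered* by some of the leaves of a bundle tree. The *density* of a subtree is its cost divided by the number of items it covers, provided that it covers at least one. The following lemma is a standard consequence of the rounding of Garg, Konjevod, and Ravi [7]. We include the proof for completeness.

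**Lemma 7** *In a tree of depth $h$ that covers some item, we can find in deterministic polynomial time a subtree whose density is at most $h+1$ times the minimum.*

**Proof:** Let $w_a$ be the cost of node $a$, with cost zero at the root. We use a variable $y_a\ge0$ for each node, and a variable $z_{g,v}\ge0$ for each item $g$ and each leaf $v$ that covers it. We minimize $\sum_aw_ay_a$ subject to
$$
\begin{aligned}
y_{\mathrm{root}}&=1,\\
y_a&\le y_{\mathrm{parent}(a)}&&\text{for each non-root node }a,\\
\sum_{v\text{ at or below }a}z_{g,v}&\le y_a&&\text{for each item }g\text{ and node }a,\\
\sum_{g,v}z_{g,v}&=1.
\end{aligned}
$$
Given a subtree that covers $q\ge1$ items, set $y_a=1/q$ on its non-root nodes, and $z_{g,v}=1/q$ at one covering leaf for each of these items. This shows that the optimal value $W$ is at most the minimum density.

Round an optimal solution from the root down. If the parent of $a$ is kept, keep $a$ with probability $y_a/y_{\mathrm{parent}(a)}$, using an independent coin for each node. The expected cost is $W$.

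For an item $g$, put $z_g=\sum_vz_{g,v}$ and $Z_g=\sum_{v\text{ kept}}z_{g,v}/y_v$. Then $\mathbb E[Z_g]=z_g$. Two leaves $v,v'$ with lowest common ancestor $a$ are both kept with probability $y_vy_{v'}/y_a$. Hence, ignoring nodes with $y_a=0$,
$$\mathbb E[Z_g^2]\le\sum_vz_{g,v}\sum_{a\text{ on the path to }v}\frac1{y_a}\sum_{v'\text{ at or below }a}z_{g,v'}\le(h+1)z_g.$$
By the Cauchy–Schwarz inequality, $g$ is covered with probability at least $z_g/(h+1)$. So the ratio of the expected cost to the expected number of covered items is at most $(h+1)W$.

Finally, fix the coins one at a time. At each step, some outcome keeps the expected coverage positive and does not increase the ratio. Both conditional expectations can be computed by a pass up the tree for each item. ■

Given examples $(x^{(1)},b^{(1)}),\ldots,(x^{(m)},b^{(m)})$, we form an exception system as follows. The terms are the $N=2n$ literals. The exceptions are the distinct negative examples, weighted by their multiplicities, and $R_j$ is the set of those that satisfy $j$. A leaf covers an example if it excuses a literal that the example satisfies.

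```
input  : m examples and parameters μ, ν, β
output : A disjunction c and a set B of negative examples
begin
    Build the bundle tree of Theorem 3.
    Initialize c to the empty disjunction and B to the empty set.
    while fewer than (1 − ν)μm examples satisfy c do
        Let Q be the set of examples that falsify c.
        Find a subtree T for Q using Lemma 7.
        Add to c every literal excused by a leaf of T.
        Add to B the bundles of T.
    end
    return c and B.
end
```
**Algorithm 1:** Condition search in a bundle tree

**Theorem 8** *Fix $h\ge2$. Suppose that the disjunction of a set $S$ of literals is satisfied by at least $\mu m$ of the examples, and that at most an $\epsilon$ fraction of these are negative. Let $A$ be as in (1). In deterministic polynomial time we can find a disjunction $c$ satisfied by $q\ge(1-\nu)\mu m$ examples, and a set $B$ of at most $\frac{(h+1)A}{\nu}\epsilon q$ negative examples, with either of the following guarantees.*

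*(a) For arbitrary data and any given $\beta\in(0,1]$: for each literal of $c$, less than a $\beta$ fraction of the negative examples that satisfy it lie outside $B$.*

*(b) If each literal of $S$ is satisfied by at most $\Delta$ distinct negative examples, for a given $\Delta\ge1$, and $\beta=1/\Delta$: every negative example that satisfies $c$ lies in $B$.*

**Proof:** For (a), take $u_j(i)=w(i)/w(R_j)$. For (b), take $u_j$ uniform on $R_j$. In case (b) we also ignore literals with $|R_j|>\Delta$, both in deciding what a leaf covers and in adding literals to $c$. In either case, the last guarantee is just the statement that $B$ excuses each literal of $c$.

It remains to bound the weight of $B$. Let $q^*\ge\mu m$ be the number of examples satisfying the target, so that $f(S)\le\epsilon q^*$. In each iteration of Algorithm 1, at least $\nu q^*$ of these examples are in $Q$. The subtree of Theorem 3 covers all of them, so its density is at most $A\epsilon/\nu$. By Lemma 7, the iteration covers at least one new example, and it spends at most $(h+1)A\epsilon/\nu$ for each one. Summing over the at most $m$ iterations gives the claim. ■

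Uniform convergence now takes us from the sample to the distribution.

**Theorem 9** *For every fixed $\gamma\in(0,1)$, there is a polynomial-time algorithm for agnostic condition search that uses*
$$m=O\left(\frac{n+\log(1/\delta)}{\nu^2\mu\epsilon}\right)$$
*examples and has the following guarantee. If each literal of $c^*$ has at most $n^{\gamma^2/40}$ exceptions, it achieves the factor $O(n^{1/4+\gamma}/\nu)$. If moreover $c^*$ has at most $n^\kappa$ literals, where $\kappa\le1/2$, it achieves the factor $O(n^{\kappa(1-\kappa)+\gamma}/\nu)$.*

**Proof:** Take $h=\lceil8/\gamma\rceil$ and $\Delta=n^{\gamma^2/40}$. Then $4/h\le\gamma/2$, and since $h+1\le10/\gamma$, also $\Delta^{h+1}\le n^{\gamma/4}$. With $\beta=1/\Delta$, (1) gives $A=O(n^{\kappa(1-\kappa)+\gamma})$. Here we take $\kappa=1/2$ if the size of $c^*$ is unrestricted.

Let $\eta=\nu/8$, and write $\hat P$ for empirical frequencies. By Bernstein's inequality, any fixed event $F$ satisfies
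$$|\hat P(F)-\Pr[F]|\le\eta\,(\Pr[F]+\mu\epsilon)\tag{11}$$
except with probability $2\exp(-m\eta^2\mu\epsilon/3)$. There are at most $4^n$ disjunctions. So with the stated number of examples, with probability $1-\delta$, (11) holds for all the events $c$ and $c\wedge(b=0)$.

In that case $\hat P(c^*)\ge(1-2\eta)\Pr[c^*]$ and $\hat P(c^*\wedge b=0)\le(1+2\eta)\epsilon\Pr[c^*]$. Thus Theorem 8(b) applies with $(1-2\eta)\mu$, $2\epsilon$, and $\eta$ in place of $\mu$, $\epsilon$, and $\nu$. It returns a disjunction $c$ with
$$\hat P(c)\ge(1-3\eta)\mu,\qquad \hat P(c\wedge b=0)\le\frac{2(h+1)A\epsilon}{\eta}\,\hat P(c).$$
Applying (11) again,
$$\Pr[c]\ge\frac{\hat P(c)-\eta\mu}{1+\eta}\ge\max\left\{(1-5\eta)\mu,\ \frac{\hat P(c)}2\right\}$$
and
$$\Pr[c\wedge b=0]\le\frac{\hat P(c\wedge b=0)+\eta\mu\epsilon}{1-\eta}.$$
Hence $\Pr[c]\ge(1-\nu)\mu$ and $\Pr[b=0\mid c]=O(A\epsilon/\nu)$. ■

The same choice of $h$ gives the same factors in Theorem 8(a), on arbitrary data, with $\beta=n^{-\gamma^2/40}$. In neither case does the algorithm need to know $\kappa$.

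## 4 The exponents are optimal

We use the following special case of the Hypergraph Dense versus Random conjecture of [5].

**Conjecture 10 (Dense versus Random [5])** *Fix $\kappa\in(0,1/2]$, an integer $r>1/\kappa$, and $\zeta\in(0,1-\kappa)$. No randomized polynomial-time algorithm distinguishes, with high probability, between the following $r$-uniform hypergraphs on $v$ vertices:*

1. *a random hypergraph in which each edge is present independently with probability $v^{1/\kappa-r}$, and*
2. *an arbitrary hypergraph in which some set of at most $v^\kappa$ vertices spans at least $v^{1-\zeta}$ edges.*

The next theorem adapts the lower bounds of [5, 6] to our problem. In particular, the random assignment of edges to positive examples is taken from [6].

**Theorem 11** *Assume Conjecture 10. For every $\kappa\in(0,1/2]$ and $\gamma>0$, there is a constant $r$ such that no polynomial-time algorithm for agnostic condition search achieves the factor $n^{\kappa(1-\kappa)-\gamma}$. This holds even if $c^*$ has at most $n^\kappa$ literals, each with at most $r$ exceptions, and the output need only have nonzero probability. The same lower bound holds for the relaxed guarantee of Theorem 8(a) with $\beta\le1/r$.*

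**Proof:** Choose an integer $r>\max\{2/\gamma,2/\kappa\}$. Let $\zeta=1/(\kappa r)<1/2$, $q=\lfloor v^{1-\zeta}\rfloor$, and $n=\lceil v^{1/\kappa}\rceil$. With high probability the random hypergraph has at most $n$ edges, so we may assume that the input does.

We create one attribute per edge, and pad to $n$ attributes with ones that are always false. Each vertex gives a negative example, in which the edges containing that vertex are true. We also create $q$ positive examples, and make each edge true in one of them, chosen independently and uniformly. Let $D$ be uniform on these $v+q$ examples.

*The dense case.* Let $c^*$ be the disjunction of $q\le n^\kappa$ of the edges inside the dense set. Each of its literals has at most $r$ exceptions, and it is satisfied by at most $v^\kappa$ negative examples. In expectation it is satisfied by at least $(1-1/e)q$ positive examples. By the bounded differences inequality, this number is at least $q/2$ with high probability. So the promise holds with
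$$\mu=\frac{q}{2(v+q)},\qquad\epsilon=\frac{2v^\kappa}{q}.$$
The supposed algorithm then returns a disjunction with conditional error at most
$$n^{\kappa(1-\kappa)-\gamma}\,\epsilon=O\big(v^{-(\gamma-1/r)/\kappa}\big)=o(1/\log v).$$

*The random case.* A fixed set of $s\le v^{1-\zeta}$ vertices spans at most $s^rv^{1/\kappa-r}\le1$ edges in expectation. It therefore spans $t$ or more edges with probability at most $1/t!\le2^{1-t}$. By a union bound, with high probability every such set spans at most $3s\log v$ edges.

Consider a disjunction of unnegated attributes that is satisfied by $q'$ positive examples and $s$ negative examples. It contains at least $q'$ edges, all lying within those $s$ vertices. So either $q'\le3s\log v$, or $s>v^{1-\zeta}\ge q'$. A disjunction that contains a negated attribute is satisfied by at least $v-r\ge q$ negative examples. Thus every disjunction of nonzero probability has conditional error $\Omega(1/\log v)$.

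We can compute the conditional error of the output, and so we can distinguish the two cases.

For the relaxed guarantee, we compare $|B|$ to the number of examples satisfying $c$ instead. When $\beta\le1/r$, the set $B$ must contain all $r$ negative examples of each chosen edge. If a negated attribute is chosen, $B$ must contain at least $(v-r)/2$ examples. So the same argument applies. ■

The lower bound concerns algorithms that output disjunctions, as Definition 1 requires. It says nothing about improper search.

## 5 Applications and motivations

The tree of Theorem 3 does not depend on what is to be covered, so it applies to the combinatorial problem as well. In *Red-Blue Set Cover* we are given $N$ sets of red and blue elements. We must cover all $q$ blue elements while minimizing the weight of the covered red elements.

**Corollary 12** *For every fixed $\gamma\in(0,1)$, Red-Blue Set Cover with at most $N^{\gamma^2/40}$ red elements per set has a deterministic polynomial-time $O(N^{1/4+\gamma}\log 2q)$-approximation.*

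**Proof:** The sets are the terms and the red elements are the exceptions. Take $u_j$ uniform, $\beta=N^{-\gamma^2/40}$, and $h=\lceil8/\gamma\rceil$. Apply Lemma 7 to the uncovered blue elements until none remain, each time selecting the sets that are excused. Every red element of a selected set lies in a bundle that we have paid for. When $q'$ blue elements remain, Theorem 3 provides a subtree of density at most $A\cdot\mathrm{OPT}/q'$. The total cost is therefore at most $(h+1)A\,(1+\ln q)\,\mathrm{OPT}$. ■

A bound on the number of red elements per set is especially natural in the logical form of abduction. In *cost-based abduction* [4], hypotheses have costs, and we seek a cheapest set of hypotheses from which the observations follow. Suppose that the knowledge base has $N$ rules, each stating that a conjunction of hypotheses implies certain observations. Then the rules are the sets, the hypotheses are red, and the observations are blue. Corollary 12 asks only that the rules have short premises.

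Finally, nothing in Section 3 requires the terms to be literals. If we use all $O(n^k)$ conjunctions of at most $k$ literals, for constant $k$, we find $k$-DNF conditions with the factor $O(n^{k/4+\gamma}/\nu)$. This assumes that the terms of the target have $n^{o(1)}$ exceptions each, and $n^k$ replaces $n$ in the sample size.

## 6 Directions for future work

The main question we leave open is whether the exponent $1/4$ is achievable with no bound on the number of exceptions. Theorem 8(a) leaves a small fraction of each literal's errors unpaid. One would like to apply the theorem again, with $u_j$ concentrated on what is left. However, the leftover exceptions of a term depend on the path by which the tree reaches it, whereas our construction needs one distribution $u_j$ for each term in advance. Making a copy of the term for each path restores this property but increases $N$. We do not know whether this obstacle reflects a harder family of instances.

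A second question concerns the running time. It is polynomial for each fixed $\gamma$, but its degree grows very quickly with $1/\gamma$, because we list every candidate that repeated extension can produce. A smaller family may suffice for Lemma 5.

Lastly, Theorem 11 is conditional, and it depends on the tree being found efficiently. It would be interesting to determine the least distortion with which coverage functions can be represented by bundle trees of polynomial size when the time to construct them is unrestricted.
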